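# Sparse coding has a unique solution exactly when sparse recovery does

Claude

*Autonomous unpublished manuscript*

***Abstract*—Garfinkle and Hillar proved that a dictionary of $m$ elements and the $k$-sparse codes generating a dataset are determined, up to relabeling, scaling and an error proportional to the noise, if every $2k$ dictionary elements are independent and about $mk\binom mk$ samples are available. We replace their sufficient condition by necessary and sufficient ones. A single random draw of $O(km^2\log^3m)$ codes has the following property for all dictionaries at once: the dictionary and codes are jointly unique if and only if each code is unique given the dictionary. They are stable if and only if, in addition, every $k$ dictionary elements are independent. In particular, the problem is well-posed for almost every dictionary in dimension $k+1$, the least possible. Our error bounds are explicit. For random overcomplete dictionaries in dimension $n$ close to $k$, they give the sharp noise tolerance $\binom mk^{-(1+o(1))/(n-k)}$.**

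***Index Terms*—Dictionary learning, sparse coding, identifiability, stability, spark condition, combinatorial matrix theory, sparse component analysis**

## I. Introduction

Sparse coding explains signals $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ as products $\mathbf y_i=A\mathbf a_i$ of an unknown dictionary $A\in\mathbb R^{n\times m}$ with unknown $k$-sparse codes $\mathbf a_i$, each having at most $k$ nonzero entries. The columns of $A$ can be read as features of the data source only if every other explanation of similar accuracy has nearly the same columns. In this note we determine which dictionaries make the problem well-posed. Throughout, $2\le k<m$ and $[m]=\{1,\dots,m\}$.

**Definition 1.** *Fix $A$ and $k$-sparse $\mathbf a_1,\dots,\mathbf a_N$. An **$\varepsilon$-alternative** is any matrix $B\in\mathbb R^{n\times m}$ together with $k$-sparse $\mathbf b_1,\dots,\mathbf b_N$ such that $|A\mathbf a_i-B\mathbf b_i|_2\le\varepsilon$ for all $i$. It is **$\delta$-close** if some permutation matrix $P$ and invertible diagonal matrix $D$ satisfy*
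$$|A_j-(BPD)_j|_2\le\delta,\qquad |\mathbf a_i-D^{-1}P^{-1}\mathbf b_i|_1\le\delta$$
*for all columns $j$ and samples $i$. The representation is **unique** if every $0$-alternative is $0$-close. It is **stable** if it is unique and, for each $\delta>0$, there is an $\varepsilon>0$ making every $\varepsilon$-alternative $\delta$-close.*

Garfinkle and Hillar [1, Theorem 1] prove stability for $N=m(k-1)\binom mk+m$ suitable codes under the *spark condition*: every set of at most $2k$ columns of $A$ is linearly independent. This excludes all overcomplete dictionaries with $n<2k$, and many structured dictionaries in much higher dimension.

**Question 1.** *Exactly which dictionaries give unique, or stable, representations of diverse samples?*

**Question 2.** *How much noise can these representations tolerate?*

The natural benchmark is sparse recovery, in which $A$ is known. That problem has a unique solution when
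$$A\mathbf x=A\mathbf a_i,\ \ \mathbf x\text{ $k$-sparse}\quad\Longrightarrow\quad \mathbf x=\mathbf a_i,\qquad\text{for all }i\in[N].\tag{1}$$
It obeys a Lipschitz bound when the following number is positive:
$$\kappa:=\inf\left\{\frac{|A(\mathbf a_i-\mathbf x)|_2}{|\mathbf a_i-\mathbf x|_1}: i\in[N],\ \mathbf x\ne\mathbf a_i\text{ is $k$-sparse}\right\}.$$
Our main result is that nothing more is needed when $A$ is unknown.

**Definition 2.** *A **random $k$-sparse vector** has a uniformly random support of size $k$ and independent standard normal entries on that support.*

**Theorem 1.** *There is an absolute constant $c$ with the following property. Draw $N\ge c\,km^2\log^3m$ independent random $k$-sparse vectors $\mathbf a_i\in\mathbb R^m$. With probability at least $1-2^{-m}$, the following hold simultaneously for all $n$ and all $A\in\mathbb R^{n\times m}$.*

*(a) The representation is unique if and only if (1) holds.*

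*(b) The representation is stable if and only if $\kappa>0$. This happens if and only if (1) holds and every $k$ columns of $A$ are linearly independent.*

To state error bounds, let $A_S$ be the submatrix of columns indexed by $S$, and let $\sigma(M)=\min_{|\mathbf x|_2=1}|M\mathbf x|_2$. For $|S|=k$ and $1\le d\le\min(k,m-k)$, put
$$\ell_d(A,S):=\min\{\sigma(A_T):T\supseteq S,\ |T|=k+d\}.$$
Let $\Lambda_d(A)$ be the largest $\lambda$ such that, for each $j$, at most a fraction $\frac{m-k}{4m}$ of the $k$-sets $S\ni j$ have $\ell_d(A,S)<\lambda$. This quantity is at least the worst-case lower bound $L_{k+d}(A)=\min_{|T|\le k+d}\sigma(A_T)$ used in [1], and it can be positive when that bound is zero.

**Theorem 2.** *The event in Theorem 1 can be chosen so that the following also holds. Let $A$ be any matrix with $m$ columns of norm at most one, let $1\le d\le\min(k,m-k)$, and suppose $\lambda:=\Lambda_d(A)>0$. Set*
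$$C=\frac{24k}{\lambda},\qquad K=\max\left\{mk,\binom mk^{1/d}\right\},\qquad \varepsilon_0=\frac{(m-k)\lambda^3}{768\,km^2K}.$$
*For every $\varepsilon$-alternative with $\varepsilon\le\varepsilon_0$, there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with*
$$|A_j-(BPD)_j|_2\le C\varepsilon\quad\text{for all }j\in[m].\tag{2}$$
*If also $C\varepsilon<\kappa$, then*
$$|\mathbf a_i-D^{-1}P^{-1}\mathbf b_i|_1\le\frac{1+C|\mathbf a_i|_1}{\kappa-C\varepsilon}\,\varepsilon\quad\text{for all }i\in[N].\tag{3}$$
*Moreover, writing $S_i$ for the support of $\mathbf a_i$, every matrix $A$ satisfies*
$$\Lambda_1(A)\ge\tfrac13\min_i\ell_1(A,S_i).\tag{4}$$

Under the spark condition we may take $d=\min(k,m-k)$. Then $K=mk$, $\lambda\ge L_{2k}(A)$ and $\kappa\ge L_{2k}(A)/\sqrt{2k}$. So in the setting of [1], the sample size, $C$ and $1/\varepsilon_0$ are all polynomial in $m$ and $1/L_{2k}(A)$. Taking $d=1$ reaches dictionaries outside that setting.

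**Corollary 1.** *Fix a matrix $A$ in which every $k+1$ columns are independent, and draw codes as in Theorem 1. With probability at least $1-2^{-m}$ the representation is stable. This applies to almost every $A$ with $n\ge k+1$.*

**Corollary 2.** *Let $A$ have full rank and $m\ge432$ unit columns, with $|\langle A_i,A_j\rangle|\le1/(16\log m)$ for $i\neq j$. If $k+1\le m/(64e^2\|A\|_2^2\log m)$, then Theorem 2 applies with $d=1$ and $\lambda\ge1/\sqrt2$.*

For example, when $n$ is a power of four, the union of the standard and Walsh–Hadamard bases contains $2\sqrt n$ dependent columns. It fails the spark condition for $k\ge\sqrt n$, but Corollary 2 identifies it for $k$ up to order $n/\log n$.

For small $d$, the threshold $\varepsilon_0$ is very small. Section V shows that this is unavoidable, and that the exponent $1/d$ is asymptotically sharp.

Uniqueness without noise was proved under the spark condition by Aharon, Elad and Bruckstein [3] and by Hillar and Sommer [4]. The published sequel [2] to [1] requires independence only on the union of any two supports in a regular hypergraph. This still forces $n\ge2k-k^2/m$, and it uses more than $(k-1)\binom mk$ samples per support. Georgiev, Theis and Cichocki [5] considered sparsity $n-1$, without noise and with samples on every support; see [6] for a counterexample to their sample condition. The introduction of [1] also announces stability whenever distinct $k$-sets of columns span distinct $k$-dimensional subspaces, treating this as equivalent to the spark condition. It is in fact the weaker hypothesis of Corollary 1. That this hypothesis makes almost every code unique for a *known* dictionary is standard; see [7].

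Polynomial sample sizes are known for dictionaries that have full column rank [6], [8], are incoherent [9], or have the restricted isometry property [10]. Moment methods [11] dispense with incoherence, but do not exclude other sparse factorizations of the same data. Peng, Kleinberg and Garg [12] recently avoided the pigeonhole loss of $\binom mk$ by imposing a lower restricted isometry bound of order $2k$ on both the true and the learned dictionary. Theorem 1 assumes nothing about either one. We keep the plan of [1], [4], which is to match subspaces first and columns second, but both steps need different arguments.

Section II gives definitions and states our main lemma. Section III proves Theorems 1 and 2 for every diverse set of codes, and Section IV shows that random codes are diverse. Section V treats noise tolerance, and Section VI is a discussion. The main lemma is proved in Appendix A.

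## II. Preliminaries

Write $\binom{[m]}k$ for the set of $k$-subsets of $[m]$, and $\mathrm{Span}\{M\}$ for the column span of $M$. Let $\Sigma(B)$ be the union of the subspaces $\mathrm{Span}\{B_R\}$ over $R\in\binom{[m]}k$. Removing columns cannot decrease $\sigma$, so
$$\operatorname{dist}(A_j,\mathrm{Span}\{A_S\})\ge\ell_1(A,S)\ge\ell_d(A,S)\quad\text{for }j\notin S.\tag{5}$$

**Definition 3.** *For subspaces $U,V$, let $e(U,V)=\max\{\operatorname{dist}(\mathbf u,V):\mathbf u\in U,\ |\mathbf u|_2\le1\}$. The **gap** between them is $\Theta(U,V)=\max\{e(U,V),e(V,U)\}$.*

We use two standard facts, recorded in [1, Section II]. If $e(U,V)<1$, then $\dim U\le\dim V$. If $\dim U=\dim V$, then $e(U,V)=e(V,U)$.

The next definition lists all that we require of the codes. In it, $\mathbf a$ is a fresh random $k$-sparse vector with support $S$, and
$$\tau:=\frac{k(m-k)}{16m^2},\qquad\text{so that}\qquad 4\tau\binom mk=\frac{m-k}{4m}\binom{m-1}{k-1}.\tag{6}$$

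**Definition 4.** *Vectors $\mathbf a_1,\dots,\mathbf a_N$ with supports $S_i$ of size $k$ are **diverse** if the following hold for all $n$, all $A,B\in\mathbb R^{n\times m}$ and all $\varepsilon,\lambda\ge0$.*

*(D1) If $\operatorname{dist}(A\mathbf a_i,\Sigma(B))\le\varepsilon$ for all $i$, then $\Pr[\operatorname{dist}(A\mathbf a,\Sigma(B))>3\varepsilon]\le\tau$.*

*(D2) If $\ell_1(A,S_i)>3\lambda$ for all $i$, then $\Pr[\ell_1(A,S)\le\lambda]\le\tau$.*

*(D3) Any $N-1$ of the vectors span $\mathbb R^m$.*

Our main lemma passes from subspaces to columns. Its counterpart in [1] relies on the identity $\mathrm{Span}\{A_S\}\cap\mathrm{Span}\{A_{S'}\}=\mathrm{Span}\{A_{S\cap S'}\}$. That identity is unavailable here: when $n=k+1$, the subspaces are hyperplanes.

**Lemma 1 (Main Lemma).** *Let $A,B\in\mathbb R^{n\times m}$, where the columns of $A$ have norm at most one. Let $\mathcal G\subseteq\binom{[m]}k$ satisfy $\ell_1(A,S)\ge\lambda>0$ for all $S\in\mathcal G$, and suppose each $j\in[m]$ lies in more than*
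$$\Delta:=\frac{m+k}{2m}\binom{m-1}{k-1}$$
*members of $\mathcal G$. Suppose a map $\pi:\mathcal G\to\binom{[m]}k$ satisfies*
$$\Theta(\mathrm{Span}\{A_S\},\mathrm{Span}\{B_{\pi(S)}\})\le\alpha\le\frac{\lambda^2}{8k}\quad\text{for all }S\in\mathcal G.$$
*Then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ such that, for every $j$, the vector $(BPD)_j$ is the orthogonal projection of $A_j$ onto the line spanned by $(BP)_j$, and $|A_j-(BPD)_j|_2\le2k\alpha/\lambda$.*

The underlying fact is that only the columns of a matrix can lie near many of its well-conditioned spans.

**Lemma 2.** *Let $M\in\mathbb R^{n\times m}$ have columns of norm at most one, and let $\mathbf v\in\mathbb R^n$. Suppose every $S$ in a family $\mathcal F\subseteq\binom{[m]}k$ satisfies $\ell_1(M,S)\ge\lambda>0$ and $\operatorname{dist}(\mathbf v,\mathrm{Span}\{M_S\})\le\alpha$.*

*(a) If $|\mathcal F|>\frac m{2m-k}\binom{m-1}{k-1}$, then $\operatorname{dist}(\mathbf v,\mathbb RM_j)\le2k\alpha/\lambda$ for some $j$.*

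*(b) If all members of $\mathcal F$ contain $j$ and $|\mathcal F|>\binom{m-2}{k-2}$, then $\operatorname{dist}(\mathbf v,\mathbb RM_j)\le2k\alpha/\lambda$.*

Both thresholds in Lemma 2 are at most $\Delta$. Indeed, with $x=k/m$ we have $\frac1{2-x}\le\frac{1+x}2$ and $\frac{k-1}{m-1}\le x\le\frac{1+x}2$. Lemmas 1 and 2 are proved in Appendix A. We also need an elementary probability estimate.

**Lemma 3.** *Let $V$ be a subspace, and let $j_1,\dots,j_r\in S$. Suppose each $A_{j_t}$ has distance at least $\theta>0$ from $V_t:=V+\mathrm{Span}\{A_{j_1},\dots,A_{j_{t-1}}\}$. If $\mathbf a$ is supported on $S$ with independent standard normal entries, then $\Pr[\operatorname{dist}(A\mathbf a,V)\le\eta]\le(\eta/\theta)^r$.*

*Proof.* Let $\mathbf u_t$ be the normalized component of $A_{j_t}$ orthogonal to $V_t$. The event implies $|\langle\mathbf u_t,A\mathbf a\rangle|\le\eta$ for every $t$. This linear form does not involve the entries $j_1,\dots,j_{t-1}$ of $\mathbf a$, and its coefficient on entry $j_t$ is at least $\theta$. Reveal the entries outside $\{j_1,\dots,j_r\}$ first, and then entries $j_r,\dots,j_1$ in that order. Each of the latter must fall in an already determined interval of length at most $2\eta/\theta$. The normal density is below $1/2$, which gives the bound. □

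## III. Deterministic Identifiability

In this section the codes are any diverse sequence. Fix $A,d,\lambda,K$ as in Theorem 2, note that $\lambda\le1$, and put
$$\theta=\frac{\lambda^3}{8k^2},\qquad\alpha=\frac{\sqrt k\,\theta}\lambda=\frac{\lambda^2}{8k^{3/2}}.$$
Call $S\in\binom{[m]}k$ *good* if $\ell_d(A,S)\ge\lambda$. Say that a subspace $V$ *captures* $S$ if $\operatorname{dist}(A_j,V)\le\theta$ for all $j\in S$.

If $S$ is good, a unit vector $A_S\mathbf x$ has $|\mathbf x|_1\le\sqrt k/\lambda$. The facts following Definition 3 therefore give
$$S\text{ good},\ \ \dim V\le k,\ \ V\text{ captures }S\quad\Longrightarrow\quad\Theta(\mathrm{Span}\{A_S\},V)\le\alpha.\tag{7}$$

We first show that a signal is rarely fitted by a subspace that fails to capture its support. The pigeonhole argument of [1] fixes a support and ranges over the subspaces of $B$. We instead fix a subspace of $B$ and sum over supports.

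**Lemma 4.** *Let $B\in\mathbb R^{n\times m}$ and $0\le\eta\le\theta/(2K)$. Let $\mathbf a$ be a random $k$-sparse vector with support $S$. The probability that $S$ is good and $A\mathbf a$ lies within $\eta$ of some $\mathrm{Span}\{B_R\}$, $|R|=k$, that does not capture $S$ is at most $2K\eta/\theta$.*

*Proof.* Fix a subspace $V$ with $\dim V\le k$. For each good $S$, build $J(S)\subseteq S$ greedily. Start with $J=\emptyset$. While some $j\in S$ has $\operatorname{dist}(A_j,V+\mathrm{Span}\{A_J\})>\theta$, add the least such $j$ to $J$. Then $J(S)$ is empty exactly when $V$ captures $S$. Otherwise, Lemma 3 gives
$$\Pr[\operatorname{dist}(A\mathbf a,V)\le\eta\mid S]\le(\eta/\theta)^{|J(S)|}.$$

Suppose $J=J(S)$ for some good $S$, and that $r=|J|$ satisfies $1\le r<d$. Put
$$W=V+\mathrm{Span}\{A_J\},\qquad Z=\{j\in[m]:\operatorname{dist}(A_j,W)\le\theta\}\supseteq S.$$
We claim that $|Z|\le k+r$. If not, choose $T$ with $S\subseteq T\subseteq Z$ and $|T|=k+r+1\le k+d$. Since $\dim W\le k+r$, some unit vector $\mathbf x$ has $A_T\mathbf x\perp W$. Then
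$$|A_T\mathbf x|_2=\operatorname{dist}(A_T\mathbf x,W)\le\theta|\mathbf x|_1\le\theta\sqrt{2k}<\lambda,$$
contradicting that $S$ is good.

Every good $S'$ with $J(S')=J$ satisfies $J\subseteq S'\subseteq Z$, so there are at most $\binom k{k-r}\le k^r$ such sets. There are at most $m^r$ choices of $J$. Counting the supports with $|J(S)|\ge d$ trivially, we obtain
$$\sum_{\substack{S\text{ good, not}\\\text{captured by }V}}\Pr[\operatorname{dist}(A\mathbf a,V)\le\eta\mid S]\le\sum_{r=1}^{d-1}\Big(\frac{mk\eta}\theta\Big)^r+\binom mk\Big(\frac\eta\theta\Big)^d\le\sum_{r=1}^d\Big(\frac{K\eta}\theta\Big)^r\le\frac{2K\eta}\theta.$$
Sum this over the $\binom mk$ subspaces $V=\mathrm{Span}\{B_R\}$, and multiply by the probability $\binom mk^{-1}$ of each support. □

*Proof of Theorem 2.* Fix an $\varepsilon$-alternative with $\varepsilon\le\varepsilon_0$, and put $\eta=3\varepsilon$. The definition of $\varepsilon_0$ gives $2K\eta/\theta\le\tau<1$.

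*Step 1: matching subspaces.* Call $\mathbf a$ *properly fitted* if $A\mathbf a$ lies within $\eta$ of some $\mathrm{Span}\{B_R\}$, $|R|=k$, that captures the support of $\mathbf a$. By (D1) and Lemma 4, the probability that $\mathbf a$ has good support but is not properly fitted is at most $2\tau$.

Let $\mathcal G$ consist of the good supports on which $\mathbf a$ is properly fitted with conditional probability at least $1/2$. Fewer than $4\tau\binom mk$ good supports lie outside $\mathcal G$. By (6) and the definition of $\Lambda_d$, each $j$ lies in more than
$$\Big(1-\frac{m-k}{4m}-\frac{m-k}{4m}\Big)\binom{m-1}{k-1}=\Delta$$
members of $\mathcal G$.

*Step 2: matching columns.* Each $S\in\mathcal G$ is captured by some $\mathrm{Span}\{B_{\pi(S)}\}$, so Lemma 1 applies by (7). Let $\tilde B=BPD$ be the matrix it provides. This matrix has the same $k$-column spans as $B$. Its columns have norm at most one, and
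$$|A_j-\tilde B_j|_2=\operatorname{dist}(A_j,\mathbb R\tilde B_j)\le\delta:=\frac{2k\alpha}{\lambda}=\frac\lambda{4\sqrt k}.$$
Hence $\ell_1(\tilde B,S)\ge\lambda-\sqrt{k+1}\,\delta\ge\lambda/2$ for all $S\in\mathcal G$.

*Step 3: reducing the error to $C\varepsilon$.* Suppose $\mathrm{Span}\{\tilde B_R\}$ captures $S\in\mathcal G$. For $l\in R$, (7) gives $\operatorname{dist}(A_l,\mathrm{Span}\{A_S\})\le\delta+\alpha<\lambda$, so $l\in S$ by (5). Thus $R=S$, and consequently
$$\Pr[\operatorname{dist}(A\mathbf a,\mathrm{Span}\{\tilde B_S\})\le\eta\mid S]\ge\tfrac12\quad\text{for }S\in\mathcal G.$$
Lemma 3 with $r=1$ now forces $\operatorname{dist}(A_j,\mathrm{Span}\{\tilde B_S\})\le2\eta$ whenever $j\in S\in\mathcal G$. Apply Lemma 2(b) to $M=\tilde B$, $\mathbf v=A_j$ and $\mathcal F=\{S\in\mathcal G:j\in S\}$. It yields
$$|A_j-\tilde B_j|_2\le\frac{2k\cdot2\eta}{\lambda/2}=C\varepsilon,$$
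which is (2).

*Step 4: the remaining claims.* We adapt [1, Remark 4]. The vector $\mathbf x=D^{-1}P^{-1}\mathbf b_i$ is $k$-sparse, and $\tilde B\mathbf x=B\mathbf b_i$. Therefore
$$\kappa|\mathbf a_i-\mathbf x|_1\le|A\mathbf a_i-\tilde B\mathbf x|_2+|(\tilde B-A)\mathbf x|_2\le\varepsilon+C\varepsilon\big(|\mathbf a_i|_1+|\mathbf a_i-\mathbf x|_1\big),$$
which rearranges to (3).

Finally, let $A$ be arbitrary and $0<t<\frac13\min_i\ell_1(A,S_i)$. By (D2), at most $\tau\binom mk$ supports have $\ell_1(A,S)\le t$. So $\Lambda_1(A)\ge t$ by (6), which proves (4). □

*Proof of Theorem 1.* Multiplying $A$ by a positive scalar changes none of the properties in question, so assume its columns have norm at most one.

(a) Suppose the representation is unique, and $A\mathbf x=A\mathbf a_i$ with $\mathbf x$ $k$-sparse. Replacing $\mathbf a_i$ by $\mathbf x$ gives a $0$-alternative. So some $Q=D^{-1}P^{-1}$ sends $\mathbf x$ to $\mathbf a_i$ and fixes all the other codes. By (D3), $Q=I$, and (1) follows.

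Conversely, assume (1). We claim that $\ell_1(A,S_i)>0$ for every $i$. Let $A\mathbf z=0$ with $\mathbf z\ne0$ supported in $S_i\cup\{j\}$. If $z_l\ne0$ for some $l\in S_i$, subtract from $\mathbf a_i$ the multiple of $\mathbf z$ that cancels entry $l$. The result is a different $k$-sparse solution, contradicting (1). Otherwise $A_j=0$. By (D3) some code has a nonzero entry $j$, and changing that entry again contradicts (1).

By (4), $\Lambda_1(A)>0$. Theorem 2 with $\varepsilon=0$ gives $A=BPD$ for every $0$-alternative. Then $AD^{-1}P^{-1}\mathbf b_i=A\mathbf a_i$, so (1) identifies the codes.

(b) For $|R|=k$, let $E_{i,R}$ be the span of $\mathbf a_i$ and the standard basis vectors $\mathbf e_l$, $l\in R$. The multiples of the vectors $\mathbf a_i-\mathbf x$, with $\mathbf x$ supported in $R$, are dense in $E_{i,R}$. By compactness, $\kappa>0$ exactly when $A$ is injective on each of these finitely many subspaces. Consider a kernel vector $t\mathbf a_i+\mathbf x$ in the two cases $t\ne0$ and $t=0$. We see that this injectivity is equivalent to (1) together with the independence of every $k$ columns.

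If $\kappa>0$, then (1) holds, so $\Lambda_1(A)>0$ as above. Stability follows from (2) and (3).

Conversely, stability includes uniqueness and so implies (1). Suppose $A\mathbf z=0$ for a $k$-sparse $\mathbf z$ with $z_l=1$. For $t>0$, put
$$B=A+t(A\mathbf a_1)\mathbf e_l^\top,\qquad\mathbf b_1=\mathbf z/t,\qquad\mathbf b_i=\mathbf a_i\ \ (i\ge2).$$
Since $B\mathbf b_1=A\mathbf a_1$, this is an $O(t)$-alternative. Stability provides matrices $Q_t$ with $Q_t\mathbf b_i\to\mathbf a_i$ for all $i$ as $t\to0$. By (D3), the limits for $i\ge2$ force $Q_t\to I$. But then $Q_t\mathbf b_1=Q_t\mathbf z/t$ is unbounded, a contradiction. So every $k$ columns are independent. □

**Remark 1.** The proof of (a) shows that uniqueness requires $\operatorname{rank}A\ge k+1$. The dimension in Corollary 1 is therefore optimal.

**Remark 2.** The cyclic intervals used as supports in [1] cannot give Corollary 1, however many samples they carry. Take $k=2$, put $\mathbf s=\mathbf e_1+\mathbf e_2+\mathbf e_3$, and let $A=(\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf s)$. Every three columns are independent. Yet each of the four planes spanned by cyclically consecutive columns is also spanned by two columns of $B=(\mathbf e_2,\ \mathbf s,\ \mathbf e_1+\mathbf e_2,\ \mathbf e_2+\mathbf e_3)$.

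## IV. Probabilistic Identifiability

The following result completes the proofs of Theorems 1 and 2.

**Theorem 3.** *For a suitable absolute constant $c$, any $N\ge c\,km^2\log^3m$ independent random $k$-sparse vectors are diverse with probability at least $1-2^{-m}$.*

We use three published facts.

1. *VC dimension* [13, Theorem 2.2]. Suppose a family of sets has $p$ real parameters, and membership is given by a fixed Boolean formula in $s$ polynomial equalities or inequalities of degree at most $q$. Then its VC dimension is at most $2p\log_2(8eqs)$.

2. *Nets* [14]. For such a family with VC dimension $v$, an independent sample of size at least $\max\{\frac4\tau\log_2\frac2\beta,\frac{8v}\tau\log_2\frac{13}\tau\}$ meets every member of probability greater than $\tau$, except with probability $\beta$.

3. *Embedding* [15, Lemma 5.1, with rotation invariance]. Let $G$ be an $n_0\times n$ matrix of independent $N(0,1/n_0)$ entries. On a fixed subspace of dimension at most $s$, we have
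$$\tfrac12|\mathbf z|_2\le|G\mathbf z|_2\le\tfrac32|\mathbf z|_2\tag{8}$$
for all $\mathbf z$, except with probability $2\cdot24^se^{-c'n_0}$. Here $c'>0$ is absolute.

*Proof of Theorem 3.* By Fact 3 and a union bound, there is an $n_0=O(k\log m)$ with the following property. For every $n$ and all $A,B\in\mathbb R^{n\times m}$, some $G$ satisfies (8) on the span of every $2k$ columns of $(A\ B)$.

Consider two families of sets of codes, with parameters $A,B\in\mathbb R^{n_0\times m}$ and $t\ge0$:
$$\{\mathbf a:\operatorname{dist}(A\mathbf a,\Sigma(B))>t\},\qquad\{\mathbf a:\ell_1(A,\operatorname{supp}\mathbf a)\le t\}.\tag{9}$$

For the first family, permute the columns of $B$ so that an initial segment is a basis of its column space. This does not change $\Sigma(B)$. Now $\Sigma(B)$ is the union of those $\mathrm{Span}\{B_R\}$ for which $B_R$ has independent columns and $R$ is either a $k$-set or one of $\emptyset,[1],\dots,[k-1]$. Write $g(M)=\det M^\top M$, with value one for the empty matrix. Then $\operatorname{dist}(A\mathbf a,\Sigma(B))\le t$ exactly when some $R$ in this list satisfies
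$$g(B_R)>0\quad\text{and}\quad g\big((B_R\ \ A\mathbf a)\big)\le t^2g(B_R).$$

Membership in the second family is decided by which entries of $\mathbf a$ vanish, and by the signs of the leading principal minors of $A_T^\top A_T-t^2I$ for $|T|=k+1$.

Each description uses at most $2m\binom mk$ polynomials of degree at most $2k+4$. Put $h=\min(k,m-k)$, so that $\binom mk\le m^h$ and $\tau\ge h/(32m)$. By Fact 1, both families have VC dimension $O(n_0mh\log m)$. The sample size in Fact 2, with $\beta=2^{-m-2}$, is then $O(n_0m^2\log^2m)=O(km^2\log^3m)$.

Split the sample into two halves. For large enough $c$, with probability at least $1-2^{-m}$, each half meets every set in (9) of probability greater than $\tau$. We check that this implies diversity.

For (D1), take $A,B$ in any dimension and choose $G$ as above. The hypothesis gives $\operatorname{dist}(GA\mathbf a_i,\Sigma(GB))\le\frac32\varepsilon$ for all $i$. So the same inequality holds for a fresh $\mathbf a$ with probability at least $1-\tau$. By (8), it implies $\operatorname{dist}(A\mathbf a,\Sigma(B))\le3\varepsilon$.

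For (D2), since $k+1\le2k$, (8) gives $\frac12\ell_1(A,S)\le\ell_1(GA,S)\le\frac32\ell_1(A,S)$ for every $S$. The hypothesis implies $\ell_1(GA,S_i)>\frac32\lambda$ for all $i$. Hence
$$\Pr[\ell_1(A,S)\le\lambda]\le\Pr[\ell_1(GA,S)\le\tfrac32\lambda]\le\tau.$$

For (D3), let $\mathbf u\ne0$. The set $\{\mathbf a:\langle\mathbf u,\mathbf a\rangle\ne0\}$ belongs to the first family, with $A=\mathbf e_1\mathbf u^\top$, $B=0$ and $t=0$. Its probability is at least $k/m>\tau$. So each half of the sample spans $\mathbb R^m$. □

*Proof of Corollary 1.* For distinct $k$-sets $S$ and $R$, the space $\mathrm{Span}\{A_R\}$ meets $\mathrm{Span}\{A_S\}$ in a proper subspace of the latter. A random signal with support $S$ avoids all these subspaces almost surely, and $A_S$ is injective. Thus (1) holds almost surely, and Theorem 1(b) applies. □

*Proof of Corollary 2.* Under these hypotheses, [16, Theorem 3.1] with $r=1/2$ and $\alpha=3$ states that a uniformly random $(k+1)$-set $T$ has $\|A_T^\top A_T-I\|_2\ge1/2$ with probability at most $216/m^3$. So the fraction of $k$-sets with $\ell_1(A,S)<1/\sqrt2$ is at most $216(m-k)/m^3\le4\tau$. Now use (6). □

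## V. Sharp Noise Tolerance

Let $A$ have unit columns. Define the *noise tolerance* $\varepsilon^*$ as the supremum of those $\varepsilon$ for which every $\varepsilon$-alternative admits $P,D$ with $\max_j|A_j-(BPD)_j|_2\le1/2$.

**Theorem 4.** *Fix $\beta>0$, and let $k\to\infty$ with $m\ge k^{1+\beta}$ and $1\le n-k=o(k)$. Let $A$ have independent uniformly random unit columns. Draw codes as in Theorem 1, with $N$ bounded by a fixed power of $m$. Then, with probability tending to one,*
$$\varepsilon^*=\binom mk^{-\frac{1+o(1)}{n-k}}.$$

The upper bound holds for every dictionary with unit columns. It comes from a competitor that uses its choice of support to store the digits of the last $n-k$ coordinates.

**Lemma 5.** *Let $n=k+\nu$ with $1\le\nu\le k$, and let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$. Put $H=\lceil\log_2(n^2N)\rceil$, and let $q\ge1$ be an integer with $k(H+1)(2q+1)<m$. Then there are a matrix $B\in\mathbb R^{n\times m}$ with a zero column and $k$-sparse vectors $\mathbf b_i$ such that*
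$$|\mathbf y_i-B\mathbf b_i|_2\le\sqrt\nu\,q^{-\lfloor k/\nu\rfloor}|\mathbf y_i|_2\quad\text{for all }i.$$

*Proof.* We may assume the $\mathbf y_i$ are unit vectors. In a uniformly random orthonormal basis, each coordinate of each $\mathbf y_i$ has density at most $\sqrt n/2$. By a union bound, there is a basis in which all these coordinates have magnitude at least $1/(n^2N)\ge2^{-H}$. Work in that basis.

Put $s=\lfloor k/\nu\rfloor$. Among the first $k$ coordinates, choose $\nu$ disjoint ordered groups of size $s$. If $p$ is the $t$-th coordinate of group $g$, give $B$ the columns
$$\mathbf e_p+r\,2^hq^{-t}\,\mathbf e_{k+g},\qquad r,h\in\mathbb Z,\quad |r|\le q,\quad0\le h\le H.$$
For each ungrouped $p\le k$, give it the column $\mathbf e_p$. This uses fewer than $m$ columns. Set the others to zero.

To represent a sample $\mathbf y$, select one column for each $p\le k$ and give it coefficient $y_p$. This reproduces the first $k$ coordinates exactly.

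Within group $g$, make the selections in the order $t=1,\dots,s$. Suppose the residual in coordinate $k+g$ has magnitude at most $q^{1-t}$ before step $t$, as it does for $t=1$. Choose $h$ with $1\le2^h|y_p|<2$. As $r$ varies, the numbers $y_pr2^hq^{-t}$ form a grid of spacing less than $2q^{-t}$ that extends at least to $\pm q^{1-t}$. So some $r$ leaves a residual of magnitude at most $q^{-t}$. After $s$ steps, each of the last $\nu$ coordinates has error at most $q^{-s}$. □

*Proof of Theorem 4.* Put $\nu=n-k$ and $E=\nu^{-1}\log\binom mk$. The hypotheses give $\log(m/k)\ge\frac\beta{1+\beta}\log m$ and $\log\binom mk=(1+o(1))k\log(m/k)$. In particular, $\log m=o(E)$.

For the upper bound, take the largest $q$ allowed in Lemma 5. Since $H=O(\log m)$, we have $\lfloor k/\nu\rfloor\log q=(1-o(1))E$. With probability tending to one, $|A\mathbf a_i|_2\le|\mathbf a_i|_1\le m^2$ for all $i$. So there is an $e^{-(1-o(1))E}$-alternative with a zero column. That column is at distance one from every $A_j$, and hence $\varepsilon^*\le e^{-(1-o(1))E}$.

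For the lower bound, fix $\gamma\in(0,1)$. Put $d=\lceil(1-\gamma)\nu\rceil$ and $r=\nu-d+1\ge\gamma d$. Generate $A$ by normalizing the columns of a standard Gaussian matrix $G$, and let $t=m^{-5/\gamma}$.

A column of $G$ lies within $t$ of the span of $k+d-1$ specified other columns with probability at most $t^r\le m^{-5d}$. If this happens for no column within a $(k+d)$-set $T$, then $\sigma(G_T)\ge t/\sqrt{2k}$, because a unit vector indexed by $T$ has an entry of magnitude at least $1/\sqrt{2k}$. So each $S$ satisfies
$$\Pr\big[\ell_d(G,S)<t/\sqrt{2k}\,\big]\le m^d\cdot2k\cdot m^{-5d}\le2km^{-4}.$$
By Markov's inequality, with probability tending to one, at most a fraction $4\tau$ of the supports satisfy this inequality and all columns of $G$ have norm at most $m$. By (6), we then have $\Lambda_d(A)\ge t/(m\sqrt{2k})$.

Since $C\varepsilon_0\le1/2$, Theorem 2 gives $\varepsilon^*\ge\varepsilon_0$. Therefore
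$$\log\frac1{\varepsilon^*}\le\frac1d\log\binom mk+O_\gamma(\log m)\le\Big(\frac1{1-\gamma}+o(1)\Big)E.$$
As $\gamma$ was arbitrary, the theorem follows. □

## VI. Discussion

For diverse samples, ignorance of the dictionary creates no new obstruction to uniqueness. We close with three consequences and the limits of the results.

**Sparse Component Analysis.** Generic mixtures of $k$ simultaneously active sources can be separated with $k+1$ sensors and polynomially many observations, whatever the total number of sources. The competing solution need not be well-conditioned, and its codes need not follow any distribution.

**Communication Theory.** Theorem 4 prices a narrow bottleneck. In its regime, a receiver learning the dictionary needs about $\log_2\binom mk/(n-k)$ bits of precision. This is just enough for the $n-k$ spare dimensions together to carry the name of the support.

**Verification.** Computing the spark of a matrix is NP-hard [17]. By (4), our hypothesis for dictionary recovery can be confirmed from $N(m-k)$ smallest singular values. This test applies to the generating dictionary and its random codes. We do not claim that it certifies the output of an arbitrary algorithm.

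**Limitations.** We have not optimized $N$, and we give no efficient learning algorithm. Our codes occupy random supports, while those of [1] occupy only $m$ prescribed ones; Remark 2 shows that some change of design is necessary. It remains open whether an explicit sequence of polynomially many diverse codes can be constructed.

## Appendix A: Combinatorial Matrix Theory

Given $\mathcal F\subseteq\binom{[m]}k$ and $S\in\mathcal F$, call $i\in S$ *pivotal* if no other member of $\mathcal F$ contains $S\setminus\{i\}$. The next lemma is a variant of the usual packing bound for constant-weight codes. It holds for $k=1$ as well.

**Lemma 6.** *If every member of $\mathcal F$ has at least $p$ pivotal elements, then $|\mathcal F|\le\frac k{p(m-k)+k}\binom mk$.*

*Proof.* Let each $(k-1)$-set divide one unit of weight equally among the members of $\mathcal F$ that contain it. There are at most $m-k+1$ such members. Each member therefore receives at least
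$$p+\frac{k-p}{m-k+1}=\frac{p(m-k)+k}{m-k+1}.$$
The total weight is at most $\binom m{k-1}=\frac k{m-k+1}\binom mk$. □

*Proof of Lemma 2.* In each case we find $S\in\mathcal F$ and $j\in S$ such that no element of $S\setminus\{j\}$ is pivotal.

For (a), apply Lemma 6 with $p=2$, noting that $\frac k{2m-k}\binom mk=\frac m{2m-k}\binom{m-1}{k-1}$. For (b), apply it with $p=1$ to the $(k-1)$-subsets $S\setminus\{j\}$ of $[m]\setminus\{j\}$. Its bound is then $\binom{m-2}{k-2}$, and deleting $j$ does not change which other elements are pivotal.

Choose $\mathbf x$ supported in $S$ with $|\mathbf v-M\mathbf x|_2\le\alpha$, and let $i\in S\setminus\{j\}$. Some other $S'\in\mathcal F$ contains $S\setminus\{i\}$. Choose $\mathbf x'$ supported in $S'$ with $|\mathbf v-M\mathbf x'|_2\le\alpha$. Since $|S\cup S'|=k+1$ and $i\notin S'$,
$$|x_i|\le|\mathbf x-\mathbf x'|_2\le|M(\mathbf x-\mathbf x')|_2/\lambda\le2\alpha/\lambda.$$
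As $\lambda\le1$, we conclude that $|\mathbf v-x_jM_j|_2\le\alpha+2(k-1)\alpha/\lambda\le2k\alpha/\lambda$. □

*Proof of Lemma 1 (Main Lemma).* As in [1], [2], we count incidences between supports and columns of $B$. Some care is needed because several columns of $B$ may crowd around one column of $A$ and produce other directions through their differences.

Normalize the nonzero columns of $B$, and put $\delta=2k\alpha/\lambda\le\lambda/4$. Since $\alpha<1$, each $B_{\pi(S)}$ has $k$ independent columns. Define
$$\mathcal F_l=\{S\in\mathcal G:l\in\pi(S)\},\qquad I_j=\{l:B_l\ne0,\ \operatorname{dist}(B_l,\mathbb RA_j)\le\delta\}.$$
Let $\deg(j)$ be the number of members of $\mathcal G$ containing $j$. Each $j$ lies in some member, so $A_j\ne0$.

If $l\in I_j$, the sine of the angle between $A_j$ and $B_l$ is at most $\delta$. So the projection of $A_j$ onto $\mathbb RB_l$ is nonzero, has norm at most one, and lies within $\delta$ of $A_j$. This has two consequences.

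- *Every $S\in\mathcal F_l$ contains $j$.* Indeed, $\operatorname{dist}(A_j,\mathrm{Span}\{A_S\})\le\delta+\alpha<\lambda$, and (5) applies.
- *The sets $I_j$ are disjoint.* If also $l\in I_{j'}$ with $j'\ne j$, then $\operatorname{dist}(A_j,\mathbb RA_{j'})\le2\delta<\lambda$. This is impossible, because $j$ and $j'$ lie in a common $(k+1)$-set containing a member of $\mathcal G$.

If $l$ belongs to no $I_j$, then either $\mathcal F_l$ is empty or Lemma 2(a) applies to the unit vector $B_l$. In both cases,
$$|\mathcal F_l|\le\Delta.\tag{10}$$

Next we show that if $u=|I_j|\ge1$, then
$$\sum_{l\in I_j}|\mathcal F_l|\le\deg(j)+(u-1)\Delta.\tag{11}$$
Let $l,l'\in I_j$ be distinct, with $\mathcal F_l\cap\mathcal F_{l'}$ nonempty. Then $B_l$ and $B_{l'}$ span a plane, which contains a unit vector $\mathbf w\perp A_j$. This vector lies within $\alpha$ of $\mathrm{Span}\{A_S\}$ for every $S\in\mathcal F_l\cap\mathcal F_{l'}$, while $\operatorname{dist}(\mathbf w,\mathbb RA_j)=1>\delta$. By Lemma 2(b),
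$$|\mathcal F_l\cap\mathcal F_{l'}|\le\binom{m-2}{k-2}.$$

For $S\in\mathcal G$ containing $j$, put $X_S=|\pi(S)\cap I_j|$ and $Y_S=\max(X_S-1,0)$. Since $X_S\le u$, we have $Y_S^2\le\frac{u-1}uX_S(X_S-1)$. Counting ordered pairs $l\ne l'$ gives
$$\sum_SY_S^2\le\frac{u-1}u\,u(u-1)\binom{m-2}{k-2}\le(u-1)^2\,\frac km\binom{m-1}{k-1}.$$
The sum has at most $\binom{m-1}{k-1}$ terms. By Cauchy–Schwarz and the inequality $\sqrt{k/m}\le\frac{m+k}{2m}$, we get $\sum_SY_S\le(u-1)\Delta$. The left side of (11) equals $\sum_SX_S\le\deg(j)+\sum_SY_S$, so (11) holds.

Now let $J=\{j:I_j=\emptyset\}$. Add (10) over the columns of $B$ outside all the sets $I_j$, and (11) over $j\notin J$. As $B$ has $m$ columns, the total coefficient of $\Delta$ is $m-(m-|J|)=|J|$. Thus
$$\sum_{j=1}^m\deg(j)=k|\mathcal G|=\sum_{l=1}^m|\mathcal F_l|\le\sum_{j\notin J}\deg(j)+|J|\Delta.$$
Every degree exceeds $\Delta$, so $J$ is empty. The $m$ disjoint nonempty sets $I_j$ are therefore singletons, and they define $P$. Choose $D$ to rescale each matched column to the projection of $A_j$ onto it. □

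**Remark 3.** For $k=2$ and even $m=2t\ge4$, the degree hypothesis of Lemma 1 is optimal. It asks for degrees at least $t+1$, and the following variant of Böröczky's regular polygon configuration has minimum degree $t$. For $0\le r,s<2t$, let
$$\mathbf p_r=\tfrac1{\sqrt2}\big(\cos\tfrac{\pi r}t,\ \sin\tfrac{\pi r}t,\ 1\big),\qquad\mathbf w_s=\big(-\sin\tfrac{\pi s}{2t},\ \cos\tfrac{\pi s}{2t},\ 0\big).$$
The difference $\mathbf p_r-\mathbf p_{r'}$ is parallel to $\mathbf w_{r+r'}$, with indices modulo $2t$. Let $A$ consist of the $\mathbf p_r$ with $r$ even and the $\mathbf w_s$ with $s$ odd. Let $\mathcal G$ be the pairs that include some $\mathbf p_r$. Each such pair spans a plane containing no third column of $A$, and that plane is also spanned by two columns of $B=(\mathbf p_0,\dots,\mathbf p_{2t-1})$. Yet no column of $B$ is parallel to any $\mathbf w_s$.
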